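# THE VALUE OF A CONSTRAINT IN LAGUERRE ESTIMATION AND OTHER CONVEX INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is estimated over a bounded convex class, with squared Hilbert loss, from $n$ i.i.d. and possibly indirect observations whose law is affine in the parameter. We study how much the minimax risk can decrease when $k$ real functionals of the parameter are known exactly, the worst case being taken over their values. Suppose first that the squared Hellinger modulus of continuity at $\log n/n$ is negligible with respect to the minimax risk. Then bounded linear constraints leave this risk asymptotically unchanged, constant included. Continuous constraints divide it asymptotically by at most $k+1$. When it has order $n^{-a}$, $0<a<1$, they divide its lower asymptotic constant by at most $2k^{1-a}$. Neither the constant $k+1$ nor the exponent $1-a$ can be improved. Without the assumption on the modulus, $k$ well chosen coefficients are as good as any $k$ continuous constraints, up to a constant depending on $k$ and a logarithmic factor in the sample size. We check the assumption on Sobolev-Laguerre balls of index $\alpha>1$, for direct density estimation, and for density and survival function estimation under uniform multiplicative noise or additive Gamma noise of integer order.

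**Keywords.** Constrained estimation, convex model, inverse problem, Laguerre basis, minimax risk, topological overlap

**AMS Classification.** 62G05, 62G07, 62C20

## 1. Introduction

Exact information on an unknown distribution is often available: a boundary value, a moment, a quantile. In regular semiparametric problems it lowers the asymptotic variance, see Qin and Lawless (1994). For kernel density estimators, Chen (1997) found that moment constraints act only on the second order term.

Comte and Dion consider a function $s$ on $\mathbb R^+$ with known value $s(0)=c$, and correct a Laguerre projection estimator accordingly. They treat direct observations, the multiplicative censoring model of Vardi (1989), and the convolution model of Mabon (2017). Their risk bounds have the same order with and without the constraint, whereas their simulations favour the constrained estimator. They leave open whether a constraint at another point would be useful.

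These results compare particular procedures. We ask what a constraint is worth to the best procedure. Let $R_n(\Theta)$ be the minimax risk over a convex class $\Theta$, and $R_n(\Theta|\Phi)$ the minimax risk when $\Phi(\theta)\in\mathbb R^k$ is revealed. We allow any affine observation scheme, so that $R_n(\Theta)$ is in general unknown, even up to constants. The local entropy description available for bounded densities observed directly (Shrotriya and Neykov, 2022) does not apply. Our answers involve only the Hellinger modulus $\omega$ of Donoho and Liu (1991), and hold under Assumptions (A1)-(A2) below.

First, if $\Phi$ is linear and bounded, then for every $\eta>0$,
$$R_n(\Theta)\le(1+\eta)R_n(\Theta|\Phi)+C\,\omega^2(k\log n/n).$$

Second, if $\Phi$ is merely continuous, then for every integer $M\ge1$,
$$R_n(\Theta|\Phi)\ \ge\ \frac{1-\eta}{M+k}\,R_{\lceil n/M\rceil}(\Theta)-C\,\omega^2(\log n/n). \tag{1.1}$$
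When the last term is negligible, the choice $M=1$ shows that one exactly known real number can at best halve the minimax risk. The choice $M=k$ shows that the possible gain depends on the rate: it has order at most $k^{1-a}$ for a rate $n^{-a}$. An example shows that both conclusions are sharp.

Third, in an inverse problem the modulus need not be negligible, and a constraint may then change the order of the risk. We show that, up to a logarithmic factor in the sample size and a constant depending on $k$, $k$ linear constraints achieve whatever $k$ continuous ones can.

In the five Laguerre problems listed in the abstract, it follows that a known value, at $0$ or at any other point, does not change the minimax risk to first order. The same holds for a polynomially growing number of known values.

The closest earlier work on the linear case is Juditsky and Nemirovski (2021). They adapt over finite unions of convex sets under indirect observations, losing a constant factor in the risk and a logarithmic factor in the sample size. Like them, we use tests between convex hypotheses. We combine these tests with the $Q$-aggregation of Dai et al. (2012), which keeps the leading constant. Continuous nonlinear information has been studied in noiseless approximation through the Borsuk-Ulam theorem, see DeVore et al. (1989) and Krieg et al. (2024). That theorem yields two parameters with the same constraint, which is not enough for a nonparametric lower bound. We use instead the topological overlap theorem of Gromov (2010), together with a statistical version of the hard-core lemma of Impagliazzo (1995).

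Section 2 contains the general results. Sections 3, 4 and 5 apply them to the direct, multiplicative and convolution models. Section 6 lists open points, and Section 7 gives the proofs. The Appendix states the external results that we use.

## 2. A general strategy

### 2.1. Notations and assumptions

We observe $Y_1,\dots,Y_n$, i.i.d. with law $P_\theta$, where $\theta\in\Theta$ and $n\ge2$. The target is $s_\theta$.

**(A1)** $\Theta$ is a convex subset of a real vector space, $\theta\mapsto P_\theta$ is affine, and the $P_\theta$ are dominated by a $\sigma$-finite measure.

**(A2)** $\theta\mapsto s_\theta$ is affine with values in a separable Hilbert space $\mathcal H$, and $D:=\sup_{\theta,\theta'}\|s_\theta-s_{\theta'}\|<\infty$.

Typically, $\theta$ is the law of a variable $X$, $Y$ is obtained from $X$ through a known Markov kernel, and $s_\theta$ is the density or the survival function of $X$. For $A\subset\Theta$, set
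$$\mathcal R(T,\theta)=\mathbb E_\theta\|T-s_\theta\|^2,\qquad R_n(A)=\inf_T\sup_{\theta\in A}\mathcal R(T,\theta),$$
where the infimum runs over all estimators based on $n$ observations.

A *constraint* is a map $\Phi:\Theta\to\mathbb R^k$, $k\ge1$. It is called *linear* if it is affine and bounded. It is called *continuous* if its restriction to the convex hull of every finite set is continuous. Continuity for any norm suffices. We write
$$\Theta_c=\{\theta\in\Theta:\Phi(\theta)=c\},\qquad R_n(\Theta|\Phi)=\sup_{c\in\Phi(\Theta)}R_n(\Theta_c)\ \le R_n(\Theta).$$
Some regularity of $\Phi$ is needed, since a discontinuous real functional can encode the whole target.

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and
$$\omega(t)=\sup\{\|s_\theta-s_{\theta'}\|:\ h^2(P_\theta,P_{\theta'})\le t\}.$$
The function $h^2$ is jointly convex. Replacing $\theta'$ by $\theta+(\theta'-\theta)/K$ therefore gives
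$$\omega(Kt)\le K\omega(t)\quad(K\ge1),\qquad \omega(t)\ge D\min(t,1). \tag{2.1}$$

The two-point bound (A.1) gives $R_n(\Theta)\ge\omega^2(1/n)/128$. The next condition says that this bound falls short of the minimax risk, with a logarithmic margin.

**(A3)** $\omega^2(\log n/n)=o(R_n(\Theta))$.

### 2.2. Risk bound under linear constraints

**Theorem 2.1.** *Assume (A1)-(A2), and let $\Phi$ be linear and $\eta>0$. There is an estimator $\widehat s$, which does not use the value $\Phi(\theta)$, such that*
$$R_n(\Theta)\le\sup_{\theta\in\Theta}\mathcal R(\widehat s,\theta)\le(1+\eta)R_n(\Theta|\Phi)+C\,\omega^2\Big(\frac{k\log n}{n}\Big),$$
*where $C$ depends only on $\eta$. If $k=1$, the same estimator satisfies, for every $c\in\Phi(\Theta)$ and all $n$ larger than a bound depending only on $c$ and $\Phi(\Theta)$,*
$$\sup_{\theta\in\Theta_c}\mathcal R(\widehat s,\theta)\le(1+\eta)R_n(\Theta_c)+C\,\omega^2\Big(\frac{\log n}{n}\Big).$$

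The class $\Theta_c$ may be easier than $\Theta$. The second bound shows that, up to the remainder, one need not know $c$ to benefit from this.

**Remark 2.2.** If $\Phi$ is any function of a linear constraint $\Psi$, then $R_n(\Theta|\Phi)\ge R_n(\Theta|\Psi)$. The first bound thus also covers, for instance, a known hazard rate $f(\mathsf b)/S(\mathsf b)$ on a class of uniformly bounded continuous densities.

### 2.3. Risk bound under continuous constraints

The main result is the following.

**Theorem 2.3.** *Assume (A1)-(A2). For every continuous $\Phi:\Theta\to\mathbb R^k$, every integer $M\ge1$ and every $\eta\in(0,1)$, Inequality (1.1) holds with a constant $C$ depending only on $(k,M,\eta)$.*

Since $C$ does not depend on $\Phi$, the constraint may be tailored to the sample size. Letting $n\to\infty$ and then $\eta\to0$ in Theorems 2.1 and 2.3 gives the next result.

**Corollary 2.4.** *Assume (A1)-(A3). Let $k$ be fixed and let $\Phi_n:\Theta\to\mathbb R^k$ be continuous.*

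1. *We have $\liminf R_n(\Theta|\Phi_n)/R_n(\Theta)\ge1/(k+1)$. The ratio tends to $1$ if the $\Phi_n$ are linear.*
2. *If $R_n(\Theta)\asymp n^{-a}$ with $0<a<1$, and $\underline A=\liminf n^aR_n(\Theta)$, then*
$$\liminf n^aR_n(\Theta|\Phi_n)\ \ge\ \underline A\,\max_{M\ge1}\frac{M^a}{M+k}\ \ge\ \frac{\underline A}{2k^{1-a}}.$$

**Proposition 2.5.** *For every $a\in(0,1)$, there is a model satisfying (A1)-(A3) with*
$$(a/e)^a\le\liminf n^aR_n(\Theta)\le\limsup n^aR_n(\Theta)\le1,$$
*in which, for every $k$, some continuous $\Phi:\Theta\to\mathbb R^k$ satisfies*
$$\limsup n^aR_n(\Theta|\Phi)\le(k+1)^{a-1}.$$

As $(a/e)^a\ge1/e$, the factor $2k^{1-a}$ is optimal up to $2e$, for all $a$ and $k$. As $(a/e)^a\to1$ when $a\to0$, the factor $k+1$ cannot be replaced by a smaller number.

### 2.4. The best constraints

The modulus cannot be removed from the previous bounds. If $\Theta$ is a polytope of dimension $k$, a linear constraint reveals $\theta$. More generally, a constraint helps by removing a few directions that are hard to estimate. The next theorem does not need (A3), and shows that no continuous constraint does much better.

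**Theorem 2.6.** *Assume (A1)-(A2). For all $n$ and $k$, there are $e_1,\dots,e_k\in\mathcal H$ such that $\Psi(\theta)=(\langle s_\theta,e_j\rangle)_{j\le k}$ satisfies*
$$R_n(\Theta|\Psi)\le C\,R_{\lfloor n/\log n\rfloor}(\Theta|\Phi)$$
*for every continuous $\Phi:\Theta\to\mathbb R^k$. The constant $C$ depends only on $k$.*

### 2.5. Sobolev-Laguerre balls

Let $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, be the Laguerre basis of $\mathcal H=\mathbb L^2(\mathbb R^+)$. Write $a_j(s)=\langle s,\varphi_j\rangle$ and $\mathcal S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$.

Fix $\alpha>1$ and $L>0$. In the following sections, $\theta$ is a density $f$ on $\mathbb R^+$, the target $s$ is either $f$ or its survival function $S$, and
$$\Theta=\Big\{f:\ \sum_{j\ge0}j^\alpha a_j^2(s)\le L\Big\}.$$

For both targets, $0\le a_0(s)\le\sqrt2$, so that $\sum_j|a_j(s)|\le K$ for some $K=K(\alpha,L)$. Moreover $\|\varphi_j\|_\infty\le\sqrt2$, and $\int\varphi_j(x)e^{-\epsilon x}dx=\sqrt2(\epsilon-1)^j/(\epsilon+1)^{j+1}$ for $\epsilon>0$. Hence $s$ is continuous and
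$$\|s\|_\infty\le\sqrt2K,\qquad\int_0^\infty s\le\sqrt2K. \tag{2.2}$$
Thus (A1)-(A2) hold in the three models, and point values of $s$ are linear constraints. For $s=S$, (2.2) bounds $\mathbb E[X]$.

Call the class $\{s(\mathsf b)=c\}$ *regular* if it has an element with $\sum_j j^\alpha a_j^2(s)<L$ whose density is bounded away from zero on some interval. For example, $f(x)=xe^{-x}$ shows that $\{f(0)=0\}$ is regular when $s=f$ and $L>1/8$.

We say that the problem has *degree* $d$ if the two following properties hold.

**(D1)** For every $m$ and every $u\in\mathcal S_m$ with $\|u\|=1$, there is a function $\psi$ such that $\mathbb E_\theta[\psi(Y)]=\langle s_\theta,u\rangle$ and $\mathbb E_\theta[\psi^2(Y)]\le Cm^d$ on $\Theta$. The constant $C$ does not depend on $m$ or $u$.

**(D2)** $\liminf n^{2\alpha/(2\alpha+2d+1)}R_n(A)>0$ for $A=\Theta$ and for every regular class $A$.

**Corollary 2.7.** *If the problem has degree $d$, then (A3) holds, and so does Corollary 2.4. Moreover:*

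1. *If $\Phi_n$ consists of $k_n$ linear constraints, for instance values of $s$ at arbitrary points, and $k_n\log n=o(n^{1/(2\alpha+2d+1)})$, then $R_n(\Theta|\Phi_n)\sim R_n(\Theta)$.*
2. *For each $\mathsf b\ge0$, there is a sequence of estimators, not depending on $c$, whose maximal risk on every regular class $\Theta_c=\{s(\mathsf b)=c\}$ is $(1+o(1))R_n(\Theta_c)$.*

No upper bound on $R_n(\Theta)$ is needed for these conclusions.

## 3. Direct observation model

Here $Y_i=X_i$.

**Proposition 3.1.** *Density estimation has degree $0$.*

Thus $o(n^{1/(2\alpha+1)}/\log n)$ exact values of $f$ leave the minimax risk unchanged to first order.

For the survival function, the empirical estimator has risk at most $\mathbb E[X]/n$, and (A3) fails. This is the regular semiparametric situation, where a known value $S(\mathsf b)$, $\mathsf b>0$, can lower the asymptotic variance.

## 4. Multiplicative noise model

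Here $Y_i=X_iU_i$, with $U_i$ uniform on $[0,1]$ and independent of $X_i$. The observations have density $f_Y(y)=\int_y^\infty x^{-1}f(x)dx$.

**Proposition 4.1.** *Density estimation has degree $1$, and survival function estimation has degree $0$.*

Corollary 2.7 therefore allows $o(n^{1/(2\alpha+3)}/\log n)$ known values of $f$, or $o(n^{1/(2\alpha+1)}/\log n)$ known values of $S$. In contrast with Section 3, a known value of $S$ brings nothing to first order.

## 5. Convolution model

Here $Y_i=X_i+V_i$, with $V_i$ independent of $X_i$. The noise has the Gamma density $g(v)=\vartheta^pv^{p-1}e^{-\vartheta v}/(p-1)!$, where $p\ge1$ is an integer.

**Proposition 5.1.** *Density estimation has degree $p$, and survival function estimation has degree $p-1$.*

The corresponding numbers of known values are $o(n^{1/(2\alpha+2p+1)}/\log n)$ and $o(n^{1/(2\alpha+2p-1)}/\log n)$.

## 6. Concluding remarks

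In the five problems above, moving the constraint away from the origin brings no first order minimax gain. This is compatible with the improvements observed by Comte and Dion, which concern given estimators at given functions and sample sizes.

Three points remain open. We do not know whether the factor $\log n$ in the modulus is necessary. The example of Proposition 2.5 is built for the purpose, and on Sobolev-Laguerre balls we have not determined whether nonlinear constraints can achieve any gain larger than $1$. Finally, the estimator of Theorem 2.1 is a theoretical construction and is not meant to be computed.

## 7. Proofs

We assume $D>0$, since otherwise all risks vanish. By projection, estimators may be taken with values in the closed convex hull $\mathcal C$ of $\{s_\theta\}$, so the loss is at most $D^2$. By Jensen's inequality, they may be randomized. For a finitely supported prior $\pi$, $B_n(\pi)$ denotes the Bayes risk with $n$ observations.

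By (2.1), $D/n\le2\omega(\log n/n)$. Terms of order $D^2/n^2$ are therefore absorbed by the remainders, and it suffices to prove Theorems 2.1 and 2.3 for $n$ larger than a bound depending on the same quantities as $C$.

We call $\theta$ and $\theta'$ *$\delta$-close* if $\mathrm{TV}(P_\theta,P_{\theta'})\le\delta$ and $\|s_\theta-s_{\theta'}\|\le\delta D$. For example, $\theta$ and $(1-\delta)\theta+\delta z$ are $\delta$-close for every $z\in\Theta$. For $\delta$-close parameters, an estimator $T$ using at most $n$ observations satisfies
$$|\mathcal R(T,\theta)-\mathcal R(T,\theta')|\le3n\delta D^2. \tag{7.1}$$

### 7.1. Three lemmas

**Lemma 7.1.** *Let $A\subset\Theta$ be convex, $0<\varepsilon\le1$ and $N\le(1+\varepsilon)n_1$. Then*
$$R_{n_1}(A)\le(1+2\varepsilon)^2R_N(A)+C_\varepsilon D^2/n_1^2.$$

*Proof.* Fix $z\in A$ and put $\lambda=1/(1+2\varepsilon)$. Build $N$ observations independently: each is, with probability $\lambda$, an unused observation from $P_\theta$, and otherwise a draw from $P_z$. This gives a sample from $P_{\lambda\theta+(1-\lambda)z}$, unless more than $n_1$ observations from $P_\theta$ are requested. By Hoeffding's inequality, that event has probability at most $e^{-\varepsilon^2n_1/9}$.

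Let $T$ be the minimax estimator on $A$ applied to this sample, with an arbitrary value in $\mathcal C$ in case of failure. Then $(T-(1-\lambda)s_z)/\lambda$ has risk at most $\lambda^{-2}(R_N(A)+D^2e^{-\varepsilon^2n_1/9})$. $\square$

**Lemma 7.2.** *Let $T_1,\dots,T_J$ be estimators based on $n_1$ observations, and let $n_2\ge2$. There is an estimator $T$ based on $n_1+n_2$ observations such that, for all $\theta\in\Theta$,*
$$\mathcal R(T,\theta)\le\min_j\mathcal R(T_j,\theta)+C\omega^2\big(\log(Jn_2)/n_2\big),$$
*where $C$ is a numerical constant.*

*Proof.* At a cost of $2D^2/n_2^2$, we may assume that the $T_j$ take countably many values. We condition on the first sample and denote these values by $t_j$. Put $t=\log(2J^2n_2^3)/n_2$ and $w=\omega(t)$, so that $w\ge D/n_2$.

Let $u$ be a unit vector. The values $\langle s_\theta,u\rangle$ lie in an interval of length $D$, on which we place $n_2+1$ equidistant points $x$. The convex sets
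$$\{\theta:\langle s_\theta,u\rangle\le x\}\quad\text{and}\quad\{\theta:\langle s_\theta,u\rangle>x+w\}$$
are separated by at least $t$ in $h^2$. Theorem A.2 provides a test between them, based on the second sample, with errors at most $e^{-n_2t}$. If one set is empty, the test chooses the other.

Let $\widehat\ell_u$ be the smallest $x$ for which the first set is accepted, with an arbitrary value if there is none. If no test errs, then $|\widehat\ell_u-\langle s_\theta,u\rangle|\le2w$. Do this for all directions $u_{ij}=(t_j-t_i)/\|t_j-t_i\|$ with $t_i\ne t_j$. The event $\Omega$ that no test errs has probability at least $1-n_2^{-2}$.

In a dense sequence of $\{s_\theta\}$, take the first element $\widetilde s$ with $|\langle\widetilde s,u_{ij}\rangle-\widehat\ell_{u_{ij}}|\le3w$ for all $i,j$, or the first element if there is none. On $\Omega$, we have $|\langle\widetilde s-s_\theta,u_{ij}\rangle|\le5w$.

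For a probability vector $\lambda$, write $t_\lambda=\sum_j\lambda_jt_j$. Let $\widehat\lambda$ minimize
$$Q(\lambda)=\|t_\lambda-\widetilde s\|^2+\sum_j\lambda_j\|t_j-\widetilde s\|^2,$$
and set $T=t_{\widehat\lambda}$. Since $Q(\lambda)-\|t_\lambda\|^2$ is affine, optimality gives $2\|t_i-\widetilde s\|^2\ge Q(\widehat\lambda)+\|t_i-T\|^2$ for every $i$. Using twice the identity
$$\sum_j\widehat\lambda_j\|t_j-x\|^2=\|T-x\|^2+\sum_j\widehat\lambda_j\|t_j-T\|^2,$$
we rewrite this as
$$\|T-\widetilde s\|^2\le\|t_i-\widetilde s\|^2-\tfrac12\sum_j\widehat\lambda_j\|t_j-t_i\|^2 .$$
Consequently, on $\Omega$,
$$\|T-s_\theta\|^2-\|t_i-s_\theta\|^2\le\sum_j\widehat\lambda_j\Big(2\langle t_j-t_i,\widetilde s-s_\theta\rangle-\tfrac12\|t_j-t_i\|^2\Big)\le50w^2.$$
The complement of $\Omega$ costs at most $D^2/n_2^2$. We conclude by (2.1), as $t\le4\log(Jn_2)/n_2$. $\square$

The next lemma provides a prior that remains nearly least favourable after conditioning on any event of probability at least $\beta$.

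**Lemma 7.3.** *Let $\beta\in(0,1/2]$, $n_1\ge1$ and $n_2\ge2$. There is a finitely supported prior $\pi$ such that every prior $\nu\le\pi/\beta$ satisfies*
$$B_{n_1}(\nu)\ge R_{n_1+n_2}(\Theta)-C\omega^2\big(\log(n_2/\beta)/n_2\big),$$
*where $C$ is a numerical constant.*

*Proof.* By Theorem A.1, some finitely supported $\pi_0$ has $B_{n_1+n_2}(\pi_0)\ge R_{n_1+n_2}(\Theta)-D^2/n_2^2$. Given $\pi_{j-1}$, let $\nu_j$ minimize $B_{n_1}$ over the compact set of priors $\nu\le\pi_{j-1}/\beta$, and put $\pi_j=(\pi_{j-1}-\beta\nu_j)/(1-\beta)$.

With $J=\lceil2\log(n_2)/\beta\rceil$, we have
$$\pi_0=\sum_{j=1}^J\beta(1-\beta)^{j-1}\nu_j+(1-\beta)^J\pi_J,\qquad(1-\beta)^J\le n_2^{-2}.$$
Lemma 7.2, applied to the Bayes estimators of $\nu_1,\dots,\nu_J$, yields
$$B_{n_1+n_2}(\pi_0)\le\max_jB_{n_1}(\nu_j)+C\omega^2\big(\log(Jn_2)/n_2\big)+D^2/n_2^2.$$
Take $\pi=\pi_{j-1}$ for a maximizing index $j$, and use (2.1). $\square$

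### 7.2. Proof of Theorem 2.1

We may assume that $k\le n$, since otherwise the modulus term equals $CD^2$. We may also assume that $\Phi(\Theta)$ has affine dimension $k$: a smaller positive dimension amounts to a smaller $k$, and a constant $\Phi$ is trivial.

Choose $z_0,\dots,z_k\in\Theta$ whose images span a simplex with at least half the largest possible volume. By Cramer's rule, the barycentric coordinates $b_i(\theta)$ of $\Phi(\theta)$ in this simplex satisfy $|b_i(\theta)|\le2$.

Let $\delta=n^{-4}$. Given $\theta$, choose $\gamma_1,\dots,\gamma_k\in[0,1/k)$ such that $(1-\delta)b_i(\theta)+\delta\gamma_i\in(\delta/k)\mathbb Z$, and put $\gamma_0=1-\sum_{i\ge1}\gamma_i$. The parameter
$$\theta'=(1-\delta)\theta+\delta\sum_{i=0}^k\gamma_iz_i$$
is $\delta$-close to $\theta$. The value $c'=\Phi(\theta')$ depends only on $\Phi(\theta)$, and belongs to a fixed set $G\subset\Phi(\Theta)$ with at most $(4k/\delta+1)^k$ points. If $k=1$, we add to $G$ the endpoints of the interval $\Phi(\Theta)$ that belong to it. In all cases, $\log|G|\le Ck\log n$.

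Choose $\varepsilon\in(0,1]$ with $(1+2\varepsilon)^2\le1+\eta$. Put $n_1=\lceil n/(1+\varepsilon)\rceil$ and $n_2=n-n_1$, so that $n_2\ge\varepsilon n/4$ for large $n$. For each $c'\in G$, take the minimax estimator on $\Theta_{c'}$ based on $n_1$ observations. Let $\widehat s$ be their aggregate from Lemma 7.2.

The sets $\Theta_{c'}$ are convex. Hence (7.1), Lemma 7.1 and (2.1) give
$$\mathcal R(\widehat s,\theta)\le(1+\eta)R_n(\Theta_{c'})+C\omega^2(k\log n/n), \tag{7.2}$$
which proves the first bound.

Let now $k=1$. If $c=\Phi(\theta)$ is an endpoint, then $c\in G$ and (7.2) holds with $c'=c$. Otherwise $c\pm r\in\Phi(\Theta)$ for some $r>0$, while $|c'-c|\le\delta l$, where $l$ is the length of $\Phi(\Theta)$. Any element of $\Theta_{c'}$ can be moved into $\Theta_c$ by mixing it, with weight at most $\delta l/r$, with an element of $\Theta_{c-r}$ or $\Theta_{c+r}$. For $n\ge l/r$, (7.1) thus gives $R_n(\Theta_{c'})\le R_n(\Theta_c)+3D^2/n^2$. $\square$

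### 7.3. Proof of Theorem 2.3

Fix $\varepsilon\in(0,1/8)$, to be chosen at the end. Constants $C$ depend only on $(k,M,\varepsilon)$. Put $\omega_n=\omega(\log n/n)$ and
$$\ell=\lceil n/M\rceil,\quad n_1=\lceil(1+\varepsilon)\ell\rceil,\quad n_2=\lceil\varepsilon\ell\rceil,\quad R=R_{n_1}(\Theta).$$
For large $n$, $n_1\le(1+2\varepsilon)\ell$ and $n_1+n_2\le(1+2\varepsilon)n_1$. Lemma 7.1 then gives
$$R\ge(1-8\varepsilon)R_\ell(\Theta)-C\omega_n^2,\qquad R_{n_1+n_2}(\Theta)\ge(1-8\varepsilon)R-C\omega_n^2. \tag{7.3}$$

Set
$$\delta=\frac1{kn^3},\qquad q=\frac1{2(k+1)!\,(1+1/\delta)^k},\qquad\beta=\frac q{n^2}.$$
Since $\log(1/\beta)\le C\log n$, Lemma 7.3 provides a finitely supported prior $\pi$ with
$$B_{n_1}(\nu)\ge(1-8\varepsilon)R-C\omega_n^2\quad\text{for all priors }\nu\le\pi/\beta. \tag{7.4}$$

**Step 1: one level set meets many mixtures.** Let $\boldsymbol\theta=(\theta_{i,m})_{0\le i\le k,\,1\le m\le M}$ be an array of i.i.d. variables with law $\pi$. Write $J_m=((m-1)/M,m/M]$. For cut points $0=t_0\le t_1\le\dots\le t_{k+1}=1$, define
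$$w_{i,m}(t)=\big|(t_i,t_{i+1}]\cap J_m\big|,\qquad\theta(t)=\sum_{i,m}w_{i,m}(t)\,\theta_{i,m},$$
where $|\cdot|$ denotes length. We claim that, for some $c\in\mathbb R^k$,
$$\mathbb P\big(\exists t:\ \Phi(\theta(t))=c\big)\ge\frac1{2(k+1)!}. \tag{7.5}$$

Consider a simplex with vertices $1,\dots,N$. Give each vertex $v$ a label $(z_{v,1},\dots,z_{v,M})\in(\mathrm{supp}\,\pi)^M$. Each $k$-face, with its vertices listed in increasing order, then carries an array of the same shape as $\boldsymbol\theta$.

If the labels are drawn independently from $\pi^{\otimes M}$, the proportion of $k$-faces carrying a given array has mean equal to the probability of that array, and variance $O(1/N)$. There are finitely many arrays. We can therefore fix labels for which the array on a uniformly chosen $k$-face has a law at total variation distance $o(1)$ from that of $\boldsymbol\theta$, as $N\to\infty$.

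For a point with barycentric coordinates $x$, put $I_v(x)=(x_1+\dots+x_{v-1},\,x_1+\dots+x_v]$ and
$$F(x)=\Phi\Big(\sum_{v,m}|I_v(x)\cap J_m|\,z_{v,m}\Big).$$
The map $F$ is continuous on the simplex. The image of a $k$-face is the set of all $\Phi(\theta(t))$, computed from the array of that face. By Theorem A.3, some point belongs to the images of a proportion at least $1/(k+1)!-o(1)$ of the $k$-faces. Taking $N$ large proves (7.5).

**Step 2: fixing the weights.** Round $t_1,\dots,t_k$ down to multiples of $\delta$. This changes the weight vector by at most $2k\delta$ in $\ell^1$, so it moves $\theta(t)$ to an $n^{-3}$-close parameter. There are at most $(1+1/\delta)^k$ rounded vectors. By (7.5), there is a deterministic $t^*$ such that the event
$$E=\{\theta(t^*)\text{ is }n^{-3}\text{-close to an element of }\Theta_c\}$$
has probability at least $q$.

From now on, we index the entries of $\boldsymbol\theta$ by a single letter $i$, and write $w_i$ for their weights at $t^*$ and $s_i=s_{\theta_i}$. The $k$ cuts divide the $M$ intervals into at most $M+k$ pieces. Therefore
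$$\sum_iw_i=1,\qquad w_i\le\frac1M,\qquad\sum_iw_i^2\ge\frac1{M+k}. \tag{7.6}$$

**Step 3: an auxiliary experiment.** Draw $\boldsymbol\theta$ from its law conditioned on $E$. Given $\boldsymbol\theta$, draw independent samples $Z_i$ of size $n_1$ from $P_{\theta_i}$, and write $Z=(Z_i)_i$. All expectations below refer to this experiment. For $\mathcal H$-valued random variables, put $(U,V)=\mathbb E\langle U,V\rangle$ and $[U]^2=(U,U)$.

We simulate an $n$-sample from $P_{\theta(t^*)}=\sum_iw_iP_{\theta_i}$ by choosing $n$ times an index $i$ with probability $w_i$ and reading an unused observation in $Z_i$. As $nw_i\le\ell$, the probability that some $Z_i$ is exhausted is at most $(k+1)Me^{-2\varepsilon^2\ell^2/n}\le C/n^2$.

Apply the minimax estimator on $\Theta_c$ to the simulated sample. By (7.1), it estimates $\sum_iw_is_i$ with risk at most $R_n(\Theta_c)+CD^2/n^2$. The conditional expectation given $Z$ does at least as well. So, with
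$$d_i=s_i-\mathbb E[s_i|Z],\qquad\Delta=\sum_iw_id_i,$$
we obtain
$$[\Delta]^2\le R_n(\Theta|\Phi)+C\omega_n^2. \tag{7.7}$$

**Step 4: the errors $d_i$ are almost orthogonal.** The minimax estimator on $\Theta$ based on $Z_i$ has risk at most $R$ at every parameter. Hence
$$[d_i]^2\le R.$$

Let $\theta_{-i}$ denote the entries other than $\theta_i$, and put $r_i=s_i-\mathbb E[s_i|Z,\theta_{-i}]$. Given $\theta_{-i}$, the law $\nu$ of $\theta_i$ is $\pi$ conditioned on the section of $E$ at $\theta_{-i}$. Moreover, the samples $Z_j$, $j\ne i$, are then independent of $(\theta_i,Z_i)$. It follows that
$$\mathbb E\big[\|r_i\|^2\,\big|\,\theta_{-i}\big]=B_{n_1}(\nu).$$

By Fubini's theorem, the section has $\pi$-mass smaller than $\beta$ with probability at most $\beta/q=n^{-2}$. Outside this event, $\nu\le\pi/\beta$. Thus (7.4) gives
$$[r_i]^2\ge R-\tau,\qquad\tau:=8\varepsilon R+C\omega_n^2.$$

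The variable $r_i$ is orthogonal to every function of $(Z,\theta_{-i})$, in particular to $d_i-r_i$ and to $d_j$ for $j\ne i$. Therefore
$$[d_i-r_i]^2=[d_i]^2-[r_i]^2\le\tau,\qquad(r_i,\Delta)=w_i[r_i]^2.$$
With (7.6) and the Cauchy-Schwarz inequality, we get
$$[\Delta]^2=\sum_iw_i(r_i,\Delta)+\sum_iw_i(d_i-r_i,\Delta)\ \ge\ \frac{R-\tau}{M+k}-\sqrt\tau\,[\Delta].$$
Since $\sqrt\tau[\Delta]\le\sqrt\varepsilon[\Delta]^2+\tau/(4\sqrt\varepsilon)$, this yields
$$(1+\sqrt\varepsilon)[\Delta]^2\ge\Big(\frac{1-8\varepsilon}{M+k}-2\sqrt\varepsilon\Big)R-C\omega_n^2 .$$
Combining this with (7.7) and (7.3), and choosing $\varepsilon$ small in terms of $(k,M,\eta)$, proves (1.1). $\square$

### 7.4. Proof of Proposition 2.5

**The model.** Let $(\rho_j)_{j\ge1}$ be a sequence in $(0,1]$ in which every rational number of $(0,1]$ occurs infinitely often. Let $\Theta$ be the set of probability vectors on $\{1,2,\dots\}$, and let $s_\theta=(\rho_j^{a/2}\theta_j)_j\in\ell^2$.

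Draw an unobserved index $X$ with law $\theta$, and observe $Y=(\xi,B)$, where $\xi$ and $B$ are independent given $X$:

- $\xi=(\xi_j)_{j\ge1}$ is a sequence of independent fair signs, except that $\xi_X=+1$;
- $B=X$ with probability $\rho_X$, and $B=0$ otherwise.

With respect to the law of fair signs, $\xi$ has density $1+\sum_j\theta_j\xi_j\le2$. So (A1)-(A2) hold.

For any statistic $\psi$, the Cauchy-Schwarz inequality gives
$$(\mathbb E_\theta\psi-\mathbb E_{\theta'}\psi)^2\le4h^2(P_\theta,P_{\theta'})\,(\mathbb E_\theta\psi^2+\mathbb E_{\theta'}\psi^2). \tag{7.8}$$
For a unit vector $u$, the statistic $\psi=\sum_ju_j\rho_j^{a/2}\xi_j$ has mean $\langle s_\theta,u\rangle$ and second moment at most $2$. Hence $\omega^2(t)\le16t$.

**Lower bound without constraint.** Put the uniform prior on $N$ Dirac vectors whose indices share the same value $\rho$. With probability $(1-\rho)^n$, all observations have $B=0$. The posterior is then uniform on those of the $N$ indices that received the sign $+1$ in every observation. Their number is $1+\mathrm{Bin}(N-1,2^{-n})$, so the posterior variance tends to $\rho^a$ as $N\to\infty$.

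Letting $\rho\to a/n$ gives $R_n(\Theta)\ge(a/n)^a(1-a/n)^n$. This proves the lower bound and (A3).

**Upper bound without constraint.** Fix $K\ge1$. If $n\rho_j\ge K$, estimate the $j$-th coordinate by $\rho_j^{a/2-1}$ times the frequency of $\{B=j\}$. Otherwise estimate it by $0$. In these two cases, the mean squared error of the coordinate is respectively at most
$$\theta_jK^{a-1}n^{-a}\qquad\text{and}\qquad\theta_j^2K^an^{-a}. \tag{7.9}$$
Taking $K=1$ gives $R_n(\Theta)\le n^{-a}$.

**The constraint.** Choose points $v_1,v_2,\dots\in\mathbb R^k$ whose coordinates are all algebraically independent over $\mathbb Q$. Set
$$\chi_j(\theta)=\min\Big\{1,\ j\Big(\theta_j-\frac1{k+1}\Big)_+\Big\},\qquad\Phi(\theta)=\frac{\sum_j\chi_j(\theta)v_j}{\max\{1,\sum_j\chi_j(\theta)\}}.$$
At most $k$ of the $\chi_j(\theta)$ are nonzero. On the convex hull of a finite set, only finitely many indices are involved, so $\Phi$ is continuous.

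Say that a set $\sigma$ of at most $k$ indices *covers* $c$ if $c$ is a convex combination of $(v_j)_{j\in\sigma}$ with positive weights. Let $I_c$ be the union of all sets covering $c$. By construction,
$$\theta\in\Theta_c,\ j\notin I_c\quad\Longrightarrow\quad\theta_j<\frac1{k+1}+\frac1j. \tag{7.10}$$

We claim that $|I_c|\le k^2$. Let $\sigma_1,\dots,\sigma_r$ cover $c$, each $\sigma_i$ containing an index $j_i$ absent from the preceding sets. The point $v_{j_i}$ lies in the affine span of $c$ and of the other points of $\sigma_i$, which has dimension at most $k-1$.

Start from the field generated by the coordinates of $c$, whose transcendence degree is at most $k$. Adjoin successively the new points of $\sigma_1,\dots,\sigma_r$, with $v_{j_i}$ last within $\sigma_i$. Each point adds at most $k$ to the transcendence degree, and each $v_{j_i}$ adds at most $k-1$. If $U=\bigcup_i\sigma_i$, the final degree is thus at most $k+k|U|-r$. By algebraic independence it is at least $k|U|$, so $r\le k$. A maximal such family has union $I_c$, which proves the claim.

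**Upper bound with constraint.** Let $J=\lceil\log n\rceil$. Given $c$, estimate the coordinates $j\in I_c\cup\{1,\dots,J\}$ by $\rho_j^{a/2}$ times the empirical mean of $\xi_j$. Each has mean squared error at most $1/n$. For the other coordinates, use the previous rule with $K=k+1$. By (7.9) and (7.10),
$$R_n(\Theta|\Phi)\le\Big(1+\frac{k+1}J\Big)(k+1)^{a-1}n^{-a}+\frac{k^2+J}n .\qquad\square$$

### 7.5. Proof of Theorem 2.6

Let $t=\log n/n$, so that $t<1/2$, and put $\mathcal D=\{s_\theta-s_{\theta'}:h^2(P_\theta,P_{\theta'})\le t\}$. Every difference $s_\theta-s_{\theta'}$ is a multiple of an element of $\mathcal D$. If $\mathcal D$ spans a space of dimension at most $k$, then $k$ coefficients determine $s_\theta$ and there is nothing to prove.

Otherwise, we use a classical maximal volume argument. Choose $e_0,\dots,e_k\in\mathcal D$ spanning a parallelotope with at least half the largest possible volume. Write $e_i=s_{\theta_i}-s_{\theta_i'}$ with $h^2(P_{\theta_i},P_{\theta_i'})\le t$. Let $H_i$ be the distance from $e_i$ to the span of the other vectors, and number the vectors so that $H_0$ is the smallest.

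Put $V=\mathrm{span}(e_1,\dots,e_k)$. By the choice of the volume, every element of $\mathcal D$ is within $2H_0$ of $V$. So the projection of $s_\theta$ on $V^\perp$, viewed as a new target, has modulus at most $2H_0$ at $t$. The constraint $\Psi$ reveals the projection on $V$. Theorem 2.3 for the new target, with $M=1$ and $\eta=1/2$, gives
$$R_n(\Theta|\Psi)\le2(k+1)R_n(\Theta|\Phi)+CH_0^2. \tag{7.11}$$

For $x$ in the unit sphere of $\ell^1$ in $\mathbb R^{k+1}$, put $\theta(x)=\sum_i(x_i^+\theta_i+x_i^-\theta_i')$. By the Borsuk-Ulam theorem, $\Phi(\theta(x))=\Phi(\theta(-x))$ for some $x$. By joint convexity, the laws of these two parameters are within $t$ in $h^2$. Their targets are at distance
$$\Big\|\sum_ix_ie_i\Big\|\ge\max_i|x_i|H_i\ge\frac{H_0}{k+1}.$$
Inequality (A.1) and the bound $(1-t)^{2/t}\ge1/16$ yield
$$R_{\lfloor1/t\rfloor}(\Theta|\Phi)\ge\frac{H_0^2}{128(k+1)^2}.$$
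We insert this in (7.11) and use that the minimax risk is nonincreasing in the sample size. $\square$

### 7.6. Proof of Corollary 2.7

Suppose $h^2(P_\theta,P_{\theta'})\le t\le1$. Apply (D1) and (7.8) in the direction $u$ of the projection of $s_\theta-s_{\theta'}$ on $\mathcal S_m$. The remaining coefficients contribute at most $4Lm^{-\alpha}$, so
$$\omega^2(t)\le Cm^dt+4Lm^{-\alpha}.$$
With $m=\lceil t^{-1/(\alpha+d)}\rceil$, we get $\omega^2(t)\le Ct^{\alpha/(\alpha+d)}$.

If $k_n\log n=o(n^{1/(2\alpha+2d+1)})$, it follows that $\omega^2(k_n\log n/n)=o(n^{-2\alpha/(2\alpha+2d+1)})$. By (D2), this is negligible with respect to $R_n(\Theta)$, and with respect to $R_n(\Theta_c)$ for every regular class. This proves (A3). The two other statements follow from Theorem 2.1, with $\eta=\eta_n$ tending to $0$ slowly enough. $\square$

### 7.7. Proof of Propositions 3.1, 4.1 and 5.1

Write $\partial$ for differentiation and $\mathcal Lu=-(yu')'+yu$. The Laguerre differential equation gives $\mathcal L\varphi_j=(2j+1)\varphi_j$.

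Let $u\in\mathcal S_m$ with $\|u\|=1$. The $j$-th derivative of $L_l$ is $(-1)^j$ times the generalized Laguerre polynomial $L^{(j)}_{l-j}$. The orthogonality of these polynomials gives the second of the two relations
$$\int_0^\infty y\,u'^2\le\langle\mathcal Lu,u\rangle\le2m,\qquad\int_0^\infty y^j\big((\partial+1)^ju\big)^2=2^j\sum_{l\ge j}\frac{l!}{(l-j)!}a_l^2(u)\le(2m)^j. \tag{7.12}$$
Put $\overline u(y)=\int_0^yu$. Then $\overline u^2(y)\le y$ and $\langle S,u\rangle=\mathbb E[\overline u(X)]$. We use (2.2) throughout.

**Proof of (D1).** In the direct model, take $\psi=u$, for which $\mathbb E[\psi^2(Y)]\le\|f\|_\infty$.

In the multiplicative model, $\mathbb E[(yv)'(Y)]=\mathbb E[v(X)]$ for smooth $v$, and $yf_Y(y)\le S(y)$. For the density, take $\psi=(yu)'$. As in Comte and Dion, $\psi^2=(yu^2)'+y^2u'^2$, and so
$$\mathbb E[\psi^2(Y)]\le\|f\|_\infty+\int_0^\infty yu'^2\le Cm.$$
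For the survival function, take $\psi=(y\overline u)'=\overline u+yu$. Since $y^2f_Y(y)\le yS(y)\le\mathbb E[X]$, we get $\mathbb E[\psi^2(Y)]\le2\mathbb E[Y]+2\mathbb E[X]\le C$.

In the convolution model, $p$ integrations by parts give $\mathbb E[((1-\partial/\vartheta)^pv)(Y)]=\mathbb E[v(X)]$ for $v=u$ and $v=\overline u$.

For the density, $\psi=(1-\partial/\vartheta)^pu$ is a fixed linear combination of the functions $(\partial+1)^ju$, $0\le j\le p$. For each such $j$,
$$f_Y(y)\le\|f\|_\infty\mathbb P(V\le y)\le C\min(1,y^p)\le Cy^j.$$
So (7.12) gives $\mathbb E[\psi^2(Y)]\le Cm^p$.

For the survival function, $\psi=(1-\partial/\vartheta)^p\overline u$ is the sum of $\overline u$ and of a fixed linear combination of the $(\partial+1)^ju$, $0\le j\le p-1$. Now $f_Y(y)\le\sup_{v\le y}g(v)\le C\min(1,y^{p-1})$. Hence $\mathbb E[\psi^2(Y)]\le2\mathbb E[Y]+Cm^{p-1}\le C'm^{p-1}$.

**Proof of (D2).** We use the standard hypercube construction; see Belomestny et al. (2016) for related lower bounds in the Laguerre setting.

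For a regular class, let $f_0$ be the element given by its definition. For $\Theta$, let $f_0(x)=e^{-x}$. Choose an interval $[x_0,x_0+l]\subset(0,\infty)$, not containing $\mathsf b$, on which both $f_0$ and the corresponding density of $Y$ are bounded away from zero.

In the three models, let $\mathcal A$ be respectively the identity, $-y\partial$ and $(1+\partial/\vartheta)^p$. Its order is $d_0=0$, $1$ or $p$. For smooth $w$ with compact support in $(0,\infty)$, adding $\mathcal Aw$ to $f$ adds $w$ to $f_Y$, and $\int\mathcal Aw=\int w$. The announced degree is $d=d_0$ for the density and $d=d_0-1$ for the survival function.

Take a nonzero $\chi\in C_c^\infty((0,1))$ with $\int\chi=0$, a small $\kappa>0$, and $N=\lceil n^{1/(2\alpha+2d+1)}\rceil$. For $0\le j<N$ and $\sigma\in\{0,1\}^N$, set
$$w_j(y)=\kappa N^{-\alpha-d}\chi\big(N(y-x_0)/l-j\big),\qquad f_\sigma=f_0+\sum_j\sigma_j\mathcal Aw_j .$$
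As $\|\mathcal Aw_j\|_\infty\le CN^{1-\alpha}\to0$, the $f_\sigma$ are densities for large $n$.

The target is perturbed by $\zeta_j=\mathcal Aw_j$ or by $\zeta_j(x)=\int_x^\infty\mathcal Aw_j$. In both cases, the $\zeta_j$ are smooth, have disjoint supports in the chosen interval, and vanish at $\mathsf b$. They satisfy $\|\partial^r\zeta_j\|_\infty\le C_r\kappa N^{r-\alpha}$. The leading term of $\zeta_j$ is $\partial^dw_j$ times a function that is bounded away from zero in absolute value on the interval. Hence $\|\zeta_j\|^2\ge c_0\kappa^2N^{-2\alpha-1}$ for large $n$, with $c_0>0$.

Let $\zeta=\sum_j\sigma_j\zeta_j$, and let $r\ge\alpha/2$ be an integer. We have $\sum_i(2i+1)^{2r}a_i^2(\zeta)=\|\mathcal L^r\zeta\|^2$, with $\|\mathcal L^r\zeta\|\le C\kappa N^{2r-\alpha}$ and $\|\zeta\|\le C\kappa N^{-\alpha}$. Hölder's inequality gives
$$\sum_ii^\alpha a_i^2(\zeta)\le\|\mathcal L^r\zeta\|^{\alpha/r}\|\zeta\|^{2-\alpha/r}\le C\kappa^2.$$
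For small $\kappa$, all the $f_\sigma$ therefore belong to the class.

If $\sigma$ and $\sigma'$ differ only at $j$, the laws of $Y$ satisfy $h^2\le C\|w_j\|^2\le C'/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk from below by a positive multiple of $N\cdot N^{-2\alpha-1}$. This is (D2). $\square$

## Appendix A. Results used in the proofs

**Theorem A.1.** *Under (A1)-(A2), for every nonempty $A\subset\Theta$, the infimum defining $R_n(A)$ is attained, and $R_n(A)=\sup_\pi B_n(\pi)$ over finitely supported priors on $A$.*

This is the minimax theorem of Fan (1953). Indeed, let $\mu$ be a dominating probability measure. The estimators with values in $\mathcal C$ form a convex weakly compact subset of $\mathbb L^2(\mu^{\otimes n};\mathcal H)$. On this set, each risk is convex and norm continuous, hence weakly lower semicontinuous.

We also use Le Cam's two-point inequality (see Tsybakov, 2009, Chapter 2):
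$$R_n(\{\theta,\theta'\})\ge\tfrac18\|s_\theta-s_{\theta'}\|^2\big(1-h^2(P_\theta,P_{\theta'})\big)^{2n}. \tag{A.1}$$

**Theorem A.2** (Birgé, 1984; Le Cam, 1986, Section 16.4). *Let $\mathcal P$ and $\mathcal Q$ be convex sets of probability measures, dominated by a $\sigma$-finite measure. Assume that $h^2(P,Q)\ge t$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. There is a test of $\mathcal P$ against $\mathcal Q$, based on $n$ i.i.d. observations, whose two maximal error probabilities are at most $e^{-nt}$.*

**Theorem A.3** (Gromov, 2010; see Theorem 2 and Inequality (2) in Matoušek and Wagner, 2014). *For every continuous map from the simplex with $N$ vertices to $\mathbb R^k$, some point belongs to the images of at least*
$$\frac{2k}{(k+1)!\,(k+1)}\binom N{k+1}-O(N^k)$$
*faces of dimension $k$. The implicit constant depends only on $k$.*

## References

Belomestny, D., Comte, F. and Genon-Catalot, V. (2016). Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Statist.* **10**, 3114–3152.

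Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* **3**, 259–282.

Chen, S. X. (1997). Empirical likelihood-based kernel density estimation. *Austral. J. Statist.* **39**, 47–56.

Comte, F. and Dion, C. Laguerre estimation under constraint at a single point. Manuscript.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* **40**, 1878–1905.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* **63**, 469–478.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**, 42–47.

Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry. *Geom. Funct. Anal.* **20**, 416–526.

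Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. *Proc. 36th IEEE Symposium on Foundations of Computer Science*, 538–545.

Juditsky, A. and Nemirovski, A. (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

Krieg, D., Novak, E. and Ullrich, M. (2024). How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

Mabon, G. (2017). Adaptive deconvolution on the non-negative real line. *Scand. J. Statist.* **44**, 707–740.

Matoušek, J. and Wagner, U. (2014). On Gromov's method of selecting heavily covered points. *Discrete Comput. Geom.* **52**, 1–33. arXiv:1102.3515.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

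Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751–761.
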